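\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=2.4em}

\title{Dimension-free near-linear convergence of gradient descent\\ under convexity stops at sixth-order growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
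Davis and Drusvyatskiy~\cite{DD} proved that suitable stepsizes make the iterates of gradient descent converge locally at a nearly linear, dimension-free rate on smooth convex functions with fourth-order growth. We determine how far the growth exponent can be raised, for functions that are uniformly smooth and well conditioned at each order of growth. The conclusion survives at order six and fails at order eight. The counterexample is an explicit convex polynomial of degree eight on a Hilbert space. From a generic initial point, \emph{every} sequence of real stepsizes yields $\sum_k k^3\norm{x_k-x_\star}=\infty$. Finite-dimensional sections of this polynomial rule out every dimension-free rate $O(k^{-4-\delta})$, $\delta>0$, for the iterates, even if the stepsizes are chosen with full knowledge of the objective.
\end{abstract}

\section{Introduction}

Davis, Drusvyatskiy, and Jiang~\cite{DDJ} discovered that a singular Hessian need not slow gradient descent by much. Under fourth-order growth, short steps interlaced with Polyak steps bring a nearby initial point within distance $\varepsilon$ of the minimizer in $O(\log^2(1/\varepsilon))$ iterations. The note~\cite{DD} gives a simple explanation for convex functions with an isolated minimizer. Convexity annihilates a cubic Taylor term, and as a result a fixed orthogonal splitting separates the quadratic directions from the quartic ones. The bound in~\cite{DD} does not involve the dimension, and the distance to the minimizer never increases.

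This explanation does not appear to be tied to the exponent four. Any $C^\infty$ convex function on $\R^d$ with growth of finite order admits an orthogonal splitting into blocks on which it grows with exponents $2,4,6,\dots$~\cite{Schulz}. One may therefore expect each additional block to cost one more level of long steps and one more logarithm.

We show that this expectation is correct at order six and false at order eight. Our main result is a convex polynomial $F_8$ on a Hilbert space, satisfying
\[
F_8(v,w,z)=\Theta\bigl(v^2+\norm{w}^4+\norm{z}^8\bigr),
\]
on which no stepsizes give $\norm{x_k}=O(k^{-4-\delta})$ with $\delta>0$ from a generic initial point. The stepsizes may be adaptive, unbounded, or negative. Finite-dimensional sections of $F_8$ obey the same smoothness and growth bounds and inherit the obstruction. For an explicit initial point we also bound each individual iterate from below by a power of $k$. This holds at order eight if the distance to the minimizer is nonincreasing, and at order sixteen if the iterates are merely bounded.

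To see where the threshold comes from, suppose that $f$ grows like $\norm{w}^4+\norm{z}^{2m}$. A step that changes $z$ by a constant fraction keeps the iterate at scale $\norm{z}$ only if
\begin{equation}\label{eq:balance}
\norm{\nabla_w f}=O(\norm{\nabla_z f}),\qquad\text{where typically }\norm{\nabla_z f}\approx\norm{z}^{2m-1}.
\end{equation}
For $2m=6$, convexity removes the Taylor term of bidegree $(2,3)$ in $(w,z)$, because it is odd in $z$. The block $w$ then behaves like a pure quartic until \eqref{eq:balance} holds. For $2m=8$, terms of bidegrees $(2,4)$ and $(1,6)$ are compatible with convexity. They move the minimizer of $f(\cdot,z)$, which plays the role of the ravine in~\cite{DDJ}, to distance $\norm{z}^2$ from the origin. At that scale the natural size of $\nabla_w f$ is $\norm{z}^6$, whereas \eqref{eq:balance} asks for $\norm{z}^7$. The method must therefore locate the ravine with ever greater relative accuracy.

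Our construction hides the ravine. Its main ingredient is a convex quartic form, comparable to $\norm{w}^4$, whose gradient reveals only one new coordinate per step. After $k$ steps the gradient in $w$ is still $\Omega(k^{-3}\norm{z}^6)$. Any step that halves $z$ then has length $\Omega(k^{-3})$, however small $z$ is.

\paragraph{Related work.}
The closest results are the upper bounds of~\cite{DDJ,DD}. Kelner et al.~\cite{Kelner} use nested long and short steps for sums of noninteracting strongly convex functions with widely separated curvatures. Our method for order six combines their recursive pattern with the vanishing-cubic and projected-gradient arguments of~\cite{DD}.

Polynomial oracle lower bounds under H\"olderian growth or uniform convexity are classical~\cite{NN85,Doikov}. They concern larger function classes and are already polynomial at order four, so they do not limit the phenomenon in~\cite{DD}. Long steps also accelerate gradient descent on general smooth convex functions~\cite{Grimmer,AP}, and recent papers establish the limits of this acceleration~\cite{Tsai,MaChen,YeLiu,JeongHong}. Those lower bounds fix a schedule and then take the worst function. Here one function defeats all stepsize sequences, and the gap is between polynomial and nearly linear rates.

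Revealing one coordinate at a time is the idea behind Nesterov's worst-case quadratic~\cite{Nesterov}, formalized as a \emph{zero-chain} in~\cite{CDHS}. We need a chain that is also a convex quartic form with bounded condition number in the sense of Dragomir and Nesterov~\cite{DN}. Its convexity will follow from Hardy's inequality.

\section{Setup, example, and main theorems}

We place the minimizer at the origin and normalize the minimal value to zero. A dimension-free statement requires uniform constants, which the following assumption collects in a single number $M\ge3$.

\begin{assumption}[Growth of order $2m$]\label{ass:main}
The function $f$ is convex and $C^{2m}$ on a neighborhood of the closed unit ball of a real Hilbert space. On this ball:
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=2.8em]
\item The derivatives $\nabla f,\dots,\nabla^{2m}f$ have operator norm at most $M$.
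\item\label{ass:growth} There are projections $P_1,\dots,P_m$ onto mutually orthogonal subspaces, possibly trivial, with $\sum_iP_i=I$ and
\[
M^{-1}\sum_{i=1}^m\norm{P_ix}^{2i}\le f(x)\le M\sum_{i=1}^m\norm{P_ix}^{2i}.
\]
\end{enumerate}
\end{assumption}

Let $\cF_{2m}(M)$ denote the class of such functions. Condition~\ref{ass:growth} implies $f(x)=\Omega(\norm{x}^{2m})$. It also keeps the nonzero spectrum of $\nabla^2f(0)$ away from zero, so slow convergence cannot be caused by small eigenvalues at the minimizer. A \emph{run} on $f$ is any sequence
\[
x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad \eta_k\in\R.
\]
We call it \emph{monotone} if $\norm{x_k}$ is nonincreasing. The algorithm of~\cite{DD} generates monotone runs.

We now define the example. Write $y(1),y(2),\dots$ for the coordinates of $y\in\ell^2$, with the convention $y(0)=0$, and $e_1,e_2,\dots$ for the standard basis. Define a vector $a$ and operators $D,J,B$ by
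\begin{gather*}
a(i):=i^{-3/2},\qquad (Dy)(i):=y(i)-(1-1/i)^{3/2}\,y(i-1),\\
(Jy)(i):=y(i-1)+y(i+1),\qquad B:=I+\tfrac14J.
\end{gather*}
Note that $Da=e_1$ and $\frac12I\preceq B\preceq\frac32I$. For $w=(y,t)\in\ell^2\times\R$, set $\xi:=y-ta$ and
\begin{equation}\label{eq:G}
G(w):=\frac14\sum_{i,l\ge1}\xi(i\wedge l)^2\,y(i\vee l)^2+9\bigl(t^2+\norm{D\xi}^2\bigr)^2,
\end{equation}
where $\wedge$ and $\vee$ denote minimum and maximum. The space $\E:=\R\times(\ell^2\times\R)\times\ell^2$ carries the product inner product, and we write its points as $x=(v,w,z)$. For $j\in\{1,2\}$ define
\begin{equation}\label{eq:F}
F_{8j}(x):=\tfrac12v^2+G(w)+(t^2+\omega^2)^2-t\omega^3,\qquad \omega:=\ip{Bz}{z}^j.
\end{equation}
This is a polynomial of degree $8j$. The variable $v$ serves only to make the Hessian at the origin nonzero, as in~\cite{DD}. Finally, let $V_d:=\operatorname{span}\{e_1,\dots,e_d\}$, and let $\E_d\cong\R^{2d+2}$ be the subspace of $\E$ on which $y,z\in V_d$.

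\begin{theorem}[Failure at order eight]\label{thm:main}
The polynomial $F_8$ is convex on $\E$ and belongs to $\cF_8(M_0)$ for an absolute constant $M_0$. There is a dense $G_\delta$ set of initial points in $\E$ from which every run on $F_8$ satisfies
\[
\sum_{k\ge1}k^3\norm{x_k}=\infty.
\]
In particular, no such run satisfies $\norm{x_k}=O(k^{-4-\delta})$ for any $\delta>0$.
\end{theorem}

The second theorem gives finite-dimensional versions, including bounds on individual iterates.

\begin{theorem}[Finite dimensions]\label{thm:finite}
There are absolute constants $M_0,c>0$ such that the restriction of $F_{8j}$ to $\E_d$ belongs to $\cF_{8j}(M_0)$ for all $d\ge1$ and $j\in\{1,2\}$, and the following hold for runs started at $x_0=(0,0,re_1)$ with $0<r\le1$.
\begin{enumerate}
\item\label{it:rate} For every nonnegative sequence with $\sum_kk^3\beta_k<\infty$, there is a $d$ such that every run on $F_8|_{\E_d}$ has $\norm{x_k}>\beta_k$ for some $k<d$.
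\item\label{it:mono} Every monotone run on $F_8|_{\E_d}$ satisfies $\norm{x_n}\ge c\,r\,n^{-6}$ for $1\le n<d$.
\item\label{it:bdd} Let $1\le n<d$ and $R\ge1$. Every run on $F_{16}|_{\E_d}$ with $\max_{k\le n}\norm{x_k}\le R$ satisfies $\norm{x_n}\ge c\,r\,R^{-1/2}n^{-4}$.
\end{enumerate}
\end{theorem}

The order eight cannot be lowered, as Algorithm~\ref{alg:six} shows. There, to \emph{try} a stepsize $\eta$ means to take the gradient step if $\eta\norm{\nabla f(x)}^2\le f(x)$ and to use stepsize zero otherwise. Thus a step is rejected when it exceeds the Polyak step.

\begin{algorithm}[ht]
\caption{Gradient descent with three scales}\label{alg:six}
\begin{algorithmic}[1]
\Require point $x_0$, radius $r_0\ge\norm{x_0}$, constants $M,\Lambda,\theta,q$
\For{$r=r_0,\,qr_0,\,q^2r_0,\dots$}
  \State $s\gets r$, \quad $N\gets2\lceil4M^2\log(1/r)\rceil$
  \State take $N$ steps with stepsize $1/M$ \Comment{short block}
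  \While{$s>2\Lambda r^{5/3}$}
    \State try the stepsize $M^{-3}s^{-2}$ \Comment{medium step}
    \State $s\gets(1-M^{-4})s$
    \State take $N$ steps with stepsize $1/M$ \Comment{short block}
  \EndWhile
  \State try the stepsize $\theta r^{-4}$ \Comment{long step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence at order six]\label{thm:six}
There are constants $\rho,\Lambda,\theta>0$ and $q\in(0,1)$, depending only on $M$, with the following property. If $f\in\cF_6(M)$ and $\norm{x_0}\le r_0\le\rho$, then Algorithm~\ref{alg:six} generates a monotone run. For every $\varepsilon\in(0,r_0]$ it achieves $\norm{x_k}\le\varepsilon$ within
\[
O\Bigl(\log^2\frac1\varepsilon\,\log\frac{2r_0}{\varepsilon}\Bigr)
\]
steps, where the implied constant depends only on $M$.
\end{theorem}

\begin{remark}[Scope]
On $\cF_8(M)$, convexity gives $\norm{\nabla f(x)}\ge f(x)/\norm{x}=\Omega(f(x)^{7/8})$. The constant stepsize $1/M$ therefore yields $f(x_k)=O(k^{-4/3})$ and $\norm{x_k}=O(k^{-1/6})$. Hence the best dimension-free rate at order eight is polynomial, with an exponent between $1/6$ and $4$ that we do not determine. At order eight we do not bound the best iterate of a nonmonotone run. Nor do we claim a lower bound for asymptotic rates in a fixed finite dimension, or for methods that move in directions other than the current gradient.
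\end{remark}

\section{Estimates for the example}\label{sec:estimates}

We first study the quartic form $G$, then verify Assumption~\ref{ass:main}, and finally bound the effect of one gradient step. In this section all implied constants are absolute.

\begin{lemma}[A convex quartic chain]\label{lem:chain}
The form $G$ has the following properties.
\begin{enumerate}
\item\label{it:convex} It is convex, and $G(w)=\Theta(\norm{w}^4)$.
\item\label{it:grad} $\norm{\nabla_yG(w)}\ge\frac1{12}\norm{\xi}^3$.
\item\label{it:chain} If $y\in V_k$, then $\nabla_yG(w)\in V_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha,\beta\in\ell^2$, let $\alpha\diamond\beta$ be the matrix with entries $\alpha(i\wedge l)\beta(i\vee l)$. In the Frobenius inner product,
\begin{equation}\label{eq:diamond}
\norm{\alpha\diamond\beta}^2\le2\norm{\alpha}^2\norm{\beta}^2,\qquad
\ip{\alpha\diamond\beta}{\alpha'\diamond\beta'}=\ip{\alpha'\diamond\beta}{\alpha\diamond\beta'}.
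\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:tail}
\frac1{2i^2}\le\sum_{l\ge i}a(l)^2\le\frac3{2i^2}.
\end{equation}
Since $\alpha(i)=\sum_{l\le i}(l/i)^{3/2}(D\alpha)(l)$, we have $|\alpha(i)|\le\sum_{l\le i}|(D\alpha)(l)|$. Hardy's inequality~\cite[Theorem~326]{HLP} states that $\sum_i(i^{-1}\sum_{l\le i}b_l)^2\le4\sum_lb_l^2$ for $b_l\ge0$. Together with \eqref{eq:tail}, it yields
\begin{equation}\label{eq:hardy}
\norm{\alpha\diamond a}^2\le2\sum_i\alpha(i)^2\sum_{l\ge i}a(l)^2\le3\sum_i\frac{\alpha(i)^2}{i^2}\le12\norm{D\alpha}^2.
\end{equation}

\ref{it:convex}. Fix a direction $w'=(y',t')$ and put $\xi':=y'-t'a$. Define
\[
\psi(w):=t^2+\norm{D\xi}^2,\qquad X:=\norm{\xi}\norm{\xi'},\qquad Y:=\sqrt{\psi(w)\psi(w')}.
\]
By Cauchy--Schwarz, $|t|\norm{D\xi'}+|t'|\norm{D\xi}\le Y$. Consider the symmetric bilinear map
\[
S(w,w'):=\tfrac12(\xi\diamond\xi'+\xi'\diamond\xi)+\tfrac12(t\,\xi'\diamond a+t'\,\xi\diamond a).
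\]
Since $S(w,w)=\xi\diamond y$, we have $G(w)=\frac14\norm{S(w,w)}^2+9\psi(w)^2$. The second derivative of $\psi^2$ in the direction $w'$ is at least $4Y^2$, and so
\begin{equation}\label{eq:hess0}
\nabla^2G(w)[w',w']\ge2\norm{S(w,w')}^2+\ip{S(w,w)}{S(w',w')}+36Y^2.
\end{equation}
The first summand of $S(w,w')$ has entries $\frac12(\xi(i)\xi'(l)+\xi'(i)\xi(l))$, so its squared norm is at least $X^2/2$. The second has squared norm at most $3Y^2$ by \eqref{eq:hardy}. Consequently
\[
2\norm{S(w,w')}^2\ge\tfrac12X^2-6Y^2.
\]
Next, expand the inner product in \eqref{eq:hess0} and apply the identity in \eqref{eq:diamond} to the two cross terms:
\begin{align*}
\ip{S(w,w)}{S(w',w')}
&=\ip{\xi}{\xi'}^2+t'\ip{\xi'\diamond\xi}{\xi\diamond a}+t\ip{\xi\diamond\xi'}{\xi'\diamond a}+tt'\ip{\xi\diamond a}{\xi'\diamond a}\\
&\ge-\sqrt{24}\,X\bigl(|t'|\norm{D\xi}+|t|\norm{D\xi'}\bigr)-12\,|t|\norm{D\xi}\,|t'|\norm{D\xi'}\\
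&\ge-\sqrt{24}\,XY-3Y^2.
\end{align*}
Because $\sqrt{24}\,XY\le\frac14X^2+24Y^2$, we arrive at
\begin{equation}\label{eq:hess}
\nabla^2G(w)[w',w']\ge\tfrac14X^2+3Y^2.
\end{equation}
Thus $G$ is convex. Taking $w'=w$ gives $12G(w)\ge\frac14\norm{\xi}^4+3t^4=\Omega(\norm{w}^4)$. The upper bound holds because $S$ and $D$ are bounded.

\ref{it:grad}. By \eqref{eq:G}, the function $G(\cdot,t)$ is minimized at $y=ta$. Integrating \eqref{eq:hess} from that point, with $w'=(\xi,0)$, gives
\[
\ip{\nabla_yG(w)}{\xi}\ge\int_0^1\tfrac14\sigma^2\norm{\xi}^4\,d\sigma=\tfrac1{12}\norm{\xi}^4.
\]

\ref{it:chain}. A summand of the double sum in \eqref{eq:G} that involves a coordinate beyond the $k$th has $i\vee l>k$. It is then the square of a quantity that vanishes at $w$, so its gradient is zero. The gradient of $9\psi^2$ in $y$ is a multiple of $D^*(Dy-te_1)$. This vector lies in $V_{k+1}$, since $DV_k\subset V_{k+1}$ and $D^*V_{k+1}\subset V_{k+1}$.
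\end{proof}

\begin{lemma}[Convexity and growth]\label{lem:class}
For $j\in\{1,2\}$, the polynomial $F_{8j}$ is convex on $\E$ and satisfies $F_{8j}(x)=\Theta(v^2+\norm{w}^4+\norm{z}^{8j})$. There is an absolute $M_0$ such that $F_{8j}$ and all its restrictions to the spaces $\E_d$ belong to $\cF_{8j}(M_0)$.
\end{lemma}

\begin{proof}
Let $\Phi(t,\omega):=(t^2+\omega^2)^2-t\omega^3$. Its second derivatives satisfy
\[
\Phi_{tt}=12t^2+4\omega^2,\qquad
\Phi_{\omega\omega}=4t^2-6t\omega+12\omega^2\ge9\omega^2,\qquad
\Phi_{t\omega}^2=\omega^2(8t-3\omega)^2\le8\omega^2\Phi_{tt},
\]
where the last bound is Cauchy--Schwarz with $\frac{64}{12}+\frac94\le8$. Hence $\Phi$ is convex. Moreover, $\Phi_\omega=\omega(4t^2-3t\omega+4\omega^2)\ge0$ for $\omega\ge0$. Since $z\mapsto\ip{Bz}{z}^j$ is convex and nonnegative, the composition is convex. The growth estimate follows from $|t\omega^3|\le\frac12(t^2+\omega^2)^2$ and Lemma~\ref{lem:chain}\ref{it:convex}.

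Finally, $F_{8j}$ is a finite sum of bounded multilinear forms evaluated on the diagonal, so its derivatives are bounded on the unit ball. Restricting to $\E_d$ preserves these bounds and the splitting into $v,w,z$.
\end{proof}

\begin{lemma}[One gradient step]\label{lem:step}
There is an absolute constant $C_0\ge1$ with the following property. Let $j\in\{1,2\}$ and $F=F_{8j}$, let $x\in\E_k$ have $z\ne0$, and let $x^+=x-\eta\nabla F(x)$ with $\eta\in\R$. Then:
\begin{enumerate}
\item\label{it:support} $\nabla F(x)\in\E_{k+1}$.
\item\label{it:nojump} $\norm{z^+}\ge\norm{z}/(12k^2)$.
\item\label{it:lever} $\displaystyle\norm{z^+-z}\le C_0k^3\,\frac{\omega}{\norm{w}+\omega}\,\norm{z}^{2j-1}\,\norm{x^+-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:F} gives
\begin{equation}\label{eq:gradF}
\nabla_yF=\nabla_yG,\qquad
\partial_tF=\partial_tG+4t^3+4t\omega^2-\omega^3,\qquad
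\nabla_zF=2j\,\Phi_\omega\,\ip{Bz}{z}^{j-1}Bz.
\end{equation}

\ref{it:support}. This follows from Lemma~\ref{lem:chain}\ref{it:chain} and the fact that $B$ is tridiagonal.

\ref{it:nojump}. By \eqref{eq:gradF}, we have $z^+=(I-\gamma B)z$ for some $\gamma\in\R$. If $|\gamma|\le\frac13$, then $\norm{z^+}\ge\frac12\norm{z}$. Otherwise $z^+=-\frac\gamma4(J-\lambda I)z$ for some $\lambda\in\R$, and it suffices to prove the standard estimate
\[
\norm{z}\le k^2\norm{b},\qquad b:=(J-\lambda I)z.
\]
The norm of $b$ is smallest when $\lambda$ is the Rayleigh quotient of $z$, so we may assume $|\lambda|\le2$. Solve the recurrence $z(l-1)=\lambda z(l)-z(l+1)+b(l)$ backward from $z(k+1)=z(k+2)=0$. This gives
\[
z(i)=\sum_{l=i+1}^{k+1}U_{l-i-1}(\lambda/2)\,b(l),\qquad1\le i\le k,
\]
where $U_n$ is the Chebyshev polynomial of the second kind. Since $|U_n|\le n+1$ on $[-1,1]$, we obtain $|z(i)|\le k^{3/2}\norm{b}$, and the estimate follows.

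\ref{it:lever}. Since $y\in V_k$, we have $\xi(l)=-ta(l)$ for $l>k$. Hence \eqref{eq:tail} gives $|t|\le\sqrt2(k+1)\norm{\xi}$. It follows that $\norm{w}=O(k\norm{\xi})$, and Lemma~\ref{lem:chain}\ref{it:grad} yields
\[
\norm{w}^3=O\bigl(k^3\norm{\nabla_yF}\bigr).
\]
In the formula for $\partial_tF$, use $\partial_tG=O(\norm{w}^3)$ and Young's inequality $4|t|\omega^2\le\frac12\omega^3+O(|t|^3)$. The result is $\omega^3=O(\norm{w}^3+|\partial_tF|)$. Therefore
\[
(\norm{w}+\omega)^3=O\bigl(k^3\norm{\nabla F}\bigr).
\]
On the other hand, \eqref{eq:gradF} shows that $\norm{\nabla_zF}=O\bigl(\omega(\norm{w}+\omega)^2\norm{z}^{2j-1}\bigr)$. Combine the last two estimates and multiply by $|\eta|$.
\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is contained in Lemma~\ref{lem:class}. We prove the second in three steps.

\smallskip
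\noindent\emph{Step 0: an invariant dense set.}
Let $\mathsf D$ consist of the points of $\bigcup_d\E_d$ with $z\ne0$. This set is dense in $\E$. By Lemma~\ref{lem:step}\ref{it:support},\ref{it:nojump}, a run with $x_0\in\mathsf D\cap\E_d$ has $x_k\in\mathsf D\cap\E_{d+k}$ for all $k$. The gradient of $F_8$ does not vanish on $\mathsf D$, since $F_8$ is convex and the origin is its only minimizer.

\smallskip
\noindent\emph{Step 1: initial points in $\mathsf D$.}
Suppose that a run from $x_0\in\mathsf D\cap\E_d$ has $\sum_kk^3\norm{x_k}<\infty$. Lemma~\ref{lem:step}\ref{it:lever} with $j=1$ gives
\begin{equation}\label{eq:product}
\norm{z_{k+1}}\ge(1-\delta_k)\norm{z_k},\qquad\delta_k:=C_0(d+k)^3\bigl(\norm{x_k}+\norm{x_{k+1}}\bigr).
\end{equation}
The sequence $\delta_k$ is summable, so there is a $K$ with $\sum_{k\ge K}\delta_k\le\frac12$. Then $\norm{z_n}\ge\frac12\norm{z_K}>0$ for all $n\ge K$. This contradicts $x_n\to0$.

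\smallskip
\noindent\emph{Step 2: generic initial points.}
For each positive integer $R$, let $A_R$ be the set of initial points of runs with $\sum_{k\ge0}(k+1)^3\norm{x_k}\le R$. We claim that the closure of $A_R$ does not meet $\mathsf D$. Suppose instead that runs $(x^{(n)}_k)_k$ obey this bound and that $x_0^{(n)}\to x_0\in\mathsf D$.

Assume inductively that $x_k^{(n)}\to x_k\in\mathsf D$ along a subsequence. Each step has length at most $2R$, and $\nabla F_8(x_k)\ne0$, so the stepsizes $\eta_k^{(n)}$ are bounded for large $n$. Along a further subsequence they converge to some $\eta_k$. Then $x_{k+1}^{(n)}$ converges to $x_{k+1}:=x_k-\eta_k\nabla F_8(x_k)\in\mathsf D$. This constructs a run from $x_0$. Every partial sum of $\sum_k(k+1)^3\norm{x_k}$ is at most $R$, which contradicts Step~1.

The complement of $\bigcup_R\overline{A_R}$ is therefore a $G_\delta$ set containing $\mathsf D$, and it has the required property.
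\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Membership in the class is again Lemma~\ref{lem:class}. By Lemma~\ref{lem:step}\ref{it:support}, the iterates $x_0,\dots,x_{d-1}$ of a run on the restriction coincide with those of the run on $\E$ with the same stepsizes. They satisfy $x_k\in\E_{k+1}$, $v_k=0$, and $z_k\ne0$.

\smallskip
\noindent\emph{Step 1: no uniform rate.}
Choose $K$ with $\sum_{k\ge K}C_0(k+1)^3(\beta_k+\beta_{k+1})\le\frac12$, and set $\zeta:=r\,12^{-K}(K!)^{-2}$. Choose $n\ge K$ with $\beta_n<\zeta/2$, and take $d=n+1$. Lemma~\ref{lem:step}\ref{it:nojump} gives $\norm{z_K}\ge\zeta$. If $\norm{x_k}\le\beta_k$ for all $k\le n$, then \eqref{eq:product}, applied with $x_0\in\E_1$, gives $\norm{z_n}\ge\zeta/2>\beta_n$. This contradiction proves~\ref{it:rate}.

\smallskip
\noindent\emph{Step 2: crossing a threshold.}
Fix $1\le n<d$. Suppose that $\tau\in(0,r]$ has the property
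\begin{equation}\label{eq:threshold}
k<n\ \text{ and }\ \norm{z_k}<\tau\quad\Longrightarrow\quad\norm{z_{k+1}-z_k}\le\frac{\norm{z_k}}{2n}.
\end{equation}
We claim that $\norm{z_n}\ge\tau/(24n^2)$. Let $k\le n$ be the last index with $\norm{z_k}\ge\tau$. If $k=n$, there is nothing to prove. Otherwise Lemma~\ref{lem:step}\ref{it:nojump} gives $\norm{z_{k+1}}\ge\tau/(12n^2)$. By \eqref{eq:threshold}, the remaining steps multiply this norm by at least $(1-\frac1{2n})^n\ge\frac12$.

\smallskip
\noindent\emph{Step 3: monotone runs on $F_8$.}
Here $\norm{x_{k+1}-x_k}\le2\norm{x_k}\le2(\norm{w_k}+\norm{z_k})$ and $\norm{z_k}\le1$. Thus
\[
\frac{\omega_k}{\norm{w_k}+\omega_k}\norm{x_{k+1}-x_k}\le2(\omega_k+\norm{z_k})\le6\norm{z_k}.
\]
Lemma~\ref{lem:step}\ref{it:lever} now gives $\norm{z_{k+1}-z_k}\le6C_0n^3\norm{z_k}^2$ for $k<n$. So \eqref{eq:threshold} holds with $\tau=r/(12C_0n^4)$, which proves~\ref{it:mono}.

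\smallskip
\noindent\emph{Step 4: bounded runs on $F_{16}$.}
Lemma~\ref{lem:step}\ref{it:lever} with $j=2$ gives $\norm{z_{k+1}-z_k}\le2C_0Rn^3\norm{z_k}^3$ for $k<n$. So \eqref{eq:threshold} holds with $\tau=r/(2n^2\sqrt{C_0R})$, which proves~\ref{it:bdd}.
\end{proof}

\section{Proof of convergence at order six}

Let $f\in\cF_6(M)$. Write $v,w,z$ for $P_1x,P_2x,P_3x$, and set
\[
P:=P_1,\qquad Q:=P_2+P_3,\qquad u:=w+z,\qquad H:=\nabla^2f(0),\qquad\mu:=M^{-2},\qquad\kappa:=M^{-4}.
\]
Implied constants now depend only on $M$, and $o(1)$ refers to $r\to0$, uniformly over the class. By Assumption~\ref{ass:main}, we have $HQ=0$ and $\norm{(I-H/M)v}\le(1-2\mu)\norm{v}$. On the range of $P_2$, define $p(w):=\frac1{24}\nabla^4f(0)[w,w,w,w]$. Its gradient lies in the same subspace and satisfies $\norm{\nabla p(w)}\le\frac M6\norm{w}^3$. Letting $\sigma\to0$ in \ref{ass:growth} at the point $\sigma w$ gives $p(w)\ge\norm{w}^4/M$.

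\begin{lemma}[Gradient expansion]\label{lem:taylor}
For $\norm{x}\le r\le1$ we have
\begin{align}
P\nabla f(x)&=Hv+O(r\norm{v}+r^3),\label{eq:Pg}\\
Q\nabla f(x)&=\nabla p(w)+O\bigl(r^2\norm{w}^2+r^5+\norm{v}^2+r^2\norm{v}\bigr).\label{eq:Qg}
\end{align}
\end{lemma}

\begin{proof}
We begin with the argument of~\cite[Lemma~3.1]{DD}. For any $h$, the nonnegative function $\sigma\mapsto\nabla^2f(\sigma h)[u,u]$ vanishes at zero, and hence so does its derivative. Thus $\nabla^3f(0)[u,u]=0$, and Taylor's formula gives \eqref{eq:Pg}. Polarization also gives $Q\nabla^3f(0)[u,v]=0$. Therefore
\[
Q\nabla f(x)-Q\nabla f(u)=\int_0^1Q\nabla^2f(u+\sigma v)v\,d\sigma=O(\norm{v}^2+r^2\norm{v}).
\]

It remains to expand $Q\nabla f(u)$. For $i+l\le5$, let $T_{i,l}(w,z)$ be the Taylor term of $f(w+z)$ with degree $i$ in $w$ and degree $l$ in $z$. Condition~\ref{ass:growth} gives $f(\sigma^3w+\sigma^2z)=O(\sigma^{12})$, so
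\[
\sum_{i+l\le5}\sigma^{3i+2l}\,T_{i,l}(w,z)=O(\sigma^{12}).
\]
Terms with the same power of $\sigma$ have different degrees in $w$. Hence $T_{i,l}=0$ whenever $3i+2l<12$. It follows that
\[
0\le\nabla^2f(\sigma z)[w,w]=2\sigma^3T_{2,3}(w,z)+O(\sigma^4)
\]
for small $\sigma$ of either sign, so $T_{2,3}=0$ as well. What remains is $T_{4,0}=p$ together with quintic terms of degree at least three in $w$. Consequently $Q\nabla f(u)=\nabla p(w)+O(r^2\norm{w}^2+r^5)$, which proves \eqref{eq:Qg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
We show that one pass of the outer loop improves $\norm{x}\le r$ to $\norm{x}\le qr$. The constant $\Lambda\ge1$ is fixed in Step~2, and $\rho$ is then taken sufficiently small. In particular, $\Lambda r^{5/3}\le s\le r$ throughout the pass.

\smallskip
\noindent\emph{Step 0: monotonicity.}
We have $\nabla f(x)=Ax$ for an averaged Hessian $0\preceq A\preceq MI$, so short steps do not increase $\norm{x}$. For an accepted trial step, convexity gives
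\begin{equation}\label{eq:accepted}
\norm{x^+}^2\le\norm{x}^2-2\eta f(x)+\eta^2\norm{\nabla f(x)}^2\le\norm{x}^2-\eta f(x).
\end{equation}
Thus $\norm{x}\le r$ during the whole pass.

\smallskip
\noindent\emph{Step 1: a short block.}
Denote the iterates of one block by $x_0,\dots,x_N$, and suppose that $\norm{v_0},\norm{w_0}\le s$. We claim that
\begin{equation}\label{eq:block}
\norm{v_N}=O(r^3),\qquad\norm{w_N}\le(1+o(1))s,\qquad\nabla f(x_N)=\nabla p(w_N)+O(r^2s^2+r^5),
\end{equation}
with constants independent of $\Lambda$.

By \eqref{eq:Pg}, we have $\norm{v_{k+1}}\le(1-\mu)\norm{v_k}+O(r^3)$. Since $(1-\mu)^{N/2}\le r^4$, this gives $\norm{v_k}=O(s)$ for all $k$ and $\norm{v_k}=O(r^3)$ for $k\ge N/2$. As long as $\norm{w_k}\le2s$, equation \eqref{eq:Qg} gives $\norm{w_{k+1}-w_k}=O(rs)$. Since $Nr=o(1)$, induction yields $\norm{w_k}\le(1+o(1))s$ for all $k\le N$.

Put $g_k:=\nabla f(x_k)$. For $k\ge N/2$, equation \eqref{eq:Qg} now reads
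\[
Qg_k=\nabla p(w_k)+O(r^2s^2+r^5)=O(s^3).
\]
Moreover, $g_{k+1}=(I-A_k/M)g_k$ for an averaged Hessian $A_k=H+O(r)$. Hence
\[
\norm{Pg_{k+1}}\le(1-\mu)\norm{Pg_k}+O(rs^3)\qquad\text{for }k\ge N/2.
\]
Starting from $\norm{Pg_{N/2}}\le Mr$, we obtain $\norm{Pg_N}=O(r^5+rs^3)$. Since $rs^3\le r^2s^2$, this proves \eqref{eq:block}.

\smallskip
\noindent\emph{Step 2: a medium step.}
The error $e:=\nabla f(x_N)-\nabla p(w_N)$ satisfies $\norm{e}/s^3=O(r^{1/3}+\Lambda^{-3})$. Fix $\Lambda$ so that $\norm{e}\le\kappa s^3$ for all small $r$. We show that after the medium step is tried,
\begin{equation}\label{eq:medium}
\norm{v^+},\ \norm{w^+}\le(1-\kappa)s.
\end{equation}
The first bound holds because $\norm{v^+}\le O(r^3)+M^{-3}\kappa s$. For the second, put $\hat w:=w_N/s$ and $b:=\norm{\hat w}^2\le1+o(1)$. Euler's identity gives
\[
\norm{\hat w-M^{-3}\nabla p(\hat w)}^2\le b-8\kappa b^2+\tfrac{\kappa}{36}b^3\le b-4\kappa b^2\le1-4\kappa+o(1),
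\]
where we used that $b-4\kappa b^2$ increases on $[0,4]$. If the step is accepted, then
\[
\norm{w^+}/s\le1-2\kappa+o(1)+M^{-3}\kappa\le1-\kappa.
\]
If it is rejected, then $\norm{w_N}^4/M\le f(x_N)<M^{-3}s^{-2}\norm{\nabla f(x_N)}^2$. Taking square roots gives $b<\frac16b^{3/2}+\kappa\le\frac13b+\kappa$, and so $\norm{w^+}=\norm{w_N}\le s/2$. This proves \eqref{eq:medium}. By induction, the hypothesis of Step~1 holds at the start of every short block.

\smallskip
\noindent\emph{Step 3: the long step.}
When the inner loop ends, $s\le2\Lambda r^{5/3}$. By \eqref{eq:block}, the current point then satisfies $\norm{\nabla f(x)}\le\Gamma r^5$ for some $\Gamma\ge1$ depending only on $M$. Set
\[
\nu:=\frac1{576M},\qquad\theta:=\frac{\nu}{\Gamma^2},\qquad q:=\sqrt{1-\theta\nu}\ge\tfrac12.
\]
If $\norm{x}\le r/2$, Step~0 already gives $\norm{x^+}\le qr$. Otherwise \ref{ass:growth} yields
\[
f(x)\ge\frac{\norm{x}^6}{9M}\ge\nu r^6\ge\theta r^{-4}\norm{\nabla f(x)}^2.
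\]
The long step is therefore accepted, and \eqref{eq:accepted} gives $\norm{x^+}^2\le r^2-\theta\nu r^2=q^2r^2$.

\smallskip
\noindent\emph{Step 4: counting steps.}
A pass with radius $r$ contains $O(\log(1/r))$ short blocks, each of length $O(\log(1/r))$. Only the passes with $r>\varepsilon$ are needed, and there are $O(\log(2r_0/\varepsilon))$ of them.
\end{proof}

\end{document}
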